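# Iso-mirrors and spurious changepoints in network time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iso-mirror summarizes $m$ networks on $n$ vertices by embedding them as points of $\mathbb R^d$ and unrolling the resulting curve with ISOMAP. A change in its slope is read as a first-order changepoint. We show, in the random walk latent position model, that the choice of $d$ alone can erase or create such a change. When $m=O(\sqrt n)$, we compute the limiting curve as a function of $d/m$ and give an example in which a true changepoint disappears. When $m\gg\sqrt n$, there is a sharp critical dimension $\gamma_c\sqrt n$, with $\gamma_c$ explicit. Below it the iso-mirror is consistent. Above it the iso-mirror bends near network number $d-\gamma_c\sqrt n$, even if no changepoint exists. We prove these limits for the arc length of the embedded curve when $m\le n^\beta$ with $\beta<2/3$, and for ISOMAP itself under further conditions, which above the critical dimension include $\beta<9/17$. Using $k\gg1+m/\sqrt n$ neighbors restores consistency for every $d$.

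## 1 Introduction

A long sequence of networks is easier to study once it has been reduced to a single curve. The *Euclidean mirror* of Athreya et al. [2] does this by estimating a distance between each pair of networks and applying classical multidimensional scaling (CMDS), which places the networks in $\mathbb R^d$. ISOMAP [6] then reduces the mirror to a real-valued function of time, the *iso-mirror*. For corporate communication networks [2] and brain organoid networks [3], the iso-mirror is close to a broken line, and the break has been associated with an event in the underlying system.

Chen, Lubberts, Athreya, Park and Priebe [1] give a model for this shape. Each vertex has a latent position that performs a random walk, and the jump probability changes at a time $t^*$. The first coordinate of the mirror converges to a broken line with its knot at $t^*$, so fitting a broken line localizes this *first-order changepoint*. For $d>1$, they treat the iso-mirror as the same broken line plus an error. In their simulations, localization first improves and then deteriorates as $d$ grows.

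Reading a bend as a changepoint requires a converse, which is the subject of this paper. *Does the iso-mirror bend only where the latent process changes, or can the embedding dimension create and erase bends?*

We show that it can do both, in the model of [1]. The answer depends on $m^2/n$, which compares the squared error in estimating one network's latent positions with their squared displacement in one step. When this ratio is bounded, the iso-mirror is consistent for $d=o(m)$. For larger $d$ its slopes change according to an explicit formula, and the slopes on the two sides of $t^*$ can become equal.

When the ratio diverges, there is a phase transition. The first $\gamma_c\sqrt n$ coordinates are harmless, and each further coordinate adds, in effect, the estimation error of one more network to the length of the curve. The iso-mirror therefore rises steeply over the first $d-\gamma_c\sqrt n$ networks and then flattens. For $\sqrt n\ll d\ll m$, in the range of $m$ covered by our theorem, it is asymptotically an exact broken line, and *the index of the estimated changepoint is asymptotic to the embedding dimension*.

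### 1.1 Comparison to previous work

Existing guarantees for mirrors concern the output of CMDS. They cover fixed $m$ [2], the first coordinate as $m$ grows [1], misaligned vertices [4], and other network distances under an eigengap condition [5]. To our knowledge, none gives a limit for the iso-mirror with growing $d$, and [1] lists the effect of ISOMAP as a topic for further study. The closest result is the description in [1] of the higher population coordinates as sinusoids whose frequency changes at $t^*$. That is the noiseless, low-frequency case of the local approximation we use.

The basic theory of ISOMAP assumes samples from a fixed smooth manifold [7], and noise is known to cause short circuits in the neighborhood graph [8]. The failure studied here occurs although the graph recovers the time order. Principal components of high-dimensional random walks can suggest structure that is absent [9, 10]. CMDS under homoskedastic noise is analyzed in [11], and the diagonal bias caused by heteroskedastic noise is treated in [12, 13]. Our transition comes from the competition between that bias and the spectrum of the random walk.

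The proofs use the linearization of the adjacency spectral embedding [14], eigenvalue counting by freezing coefficients in the spirit of [15], and the argument behind the Davis–Kahan theorem [16]. Our contributions are the limit formulas, the critical dimension, the location of the spurious changepoint, and the analysis of the data-driven neighborhood graph. No eigengap at dimension $d$ is assumed.

### 1.2 Organization of paper

Section 2 defines the model and the estimators. Section 3 states the limit theorems, their consequences for localization, and a remedy. Section 4 discusses what remains open. The Appendix contains the proofs.

## 2 Main model and prior results

### 2.1 Notation

We write $e_i$ for the standard basis vectors, $\mathbf 1$ for a vector of ones, and $P=I-\mathbf 1\mathbf 1^\top/m$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\preceq$ is the positive semidefinite order, and $|A|$ is the Lebesgue measure of a set $A$.

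Limits are taken as $n\to\infty$, with $m$ and $d$ depending on $n$. Constants $C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, may depend on the fixed model parameters. "With high probability" means with probability $1-O(n^{-2})$.

### 2.2 Model formulation and key definitions

**Model 1 (Random walk latent position process [1]).** Fix $p,q,t^*\in(0,1)$ and $b,c>0$ with $b+c\le1$. Put $p(t)=p$ for $t\le t^*$ and $p(t)=q$ for $t>t^*$. Each of $n$ vertices starts at $c$. At step $i=1,\dots,m$, it moves up by $b/m$ with probability $p(i/m)$ and otherwise stays in place, independently across vertices and steps. Let $\mathbf X_i\in\mathbb R^n$ collect the positions after step $i$. Given the positions, we observe independent simple graphs with adjacency matrices $\mathbf A_1,\dots,\mathbf A_m$. In graph $i$, the edges $\{r,r'\}$ appear independently with probabilities $\mathbf X_{ir}\mathbf X_{ir'}$.

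We allow $p=q$, in which case there is no changepoint and $t^*$ is arbitrary. Define
$$
\mu(t)=bp(t),\qquad v(t)=b^2p(t)(1-p(t)),\qquad x(t)=c+\int_0^t\mu,\qquad \sigma(t)^2=1-x(t)^2 .
$$
Up to centering, $x$ is the asymptotic mirror. As we show in Appendix A, $\sigma^2/n$ is the asymptotic variance of an estimated latent position. We also write
$$
\mu_i=\mu(i/m),\quad v_i=v(i/m),\quad x_i=\mathbb E\mathbf X_{i1}=x(i/m)+O(1/m),\quad \sigma_i^2=1-x_i^2,\quad \tau=\lfloor t^*m\rfloor .
$$

**Algorithm 1 (Iso-mirror [1]).** The input is the graphs and a dimension $1\le d\le m-1$.

1. Let $\hat{\mathbf X}_i$ be the leading unit eigenvector of $\mathbf A_i$, multiplied by the square root of its eigenvalue.
2. Set $\hat{\mathcal D}_{ij}=n^{-1/2}\min_\pm\|\hat{\mathbf X}_i\pm\hat{\mathbf X}_j\|$, and let $\hat{\mathcal D}^{(2)}$ be the entrywise square.
3. Apply CMDS: scale the top $d$ eigenvectors of $\hat B=-\frac12P\hat{\mathcal D}^{(2)}P$ by the square roots of their eigenvalues, and call the rows $\hat\psi(1),\dots,\hat\psi(m)\in\mathbb R^d$.
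4. Join two points if either is among the other's $k$ nearest neighbors, taking the least $k$ that gives a connected graph. Weight each edge by its length.
5. Apply one-dimensional CMDS to the shortest-path distances. The result is $\hat\psi_{d\to1}$.

We translate and reflect the output so that $\hat\psi_{d\to1}(1)=0\le\hat\psi_{d\to1}(m)$.

**Definition 2.1 (Arc length).** The arc length of the estimated mirror is
$$
S_d(i)=\sum_{j=2}^i\|\hat\psi(j)-\hat\psi(j-1)\| .
$$
It is the output of Algorithm 1 when the graph in step 4 is replaced by the path joining consecutive times.

**Definition 2.2 ($l_\infty$ localizer [1]).** Among continuous broken lines in $t=i/m$ with one knot in $\{2/m,\dots,(m-1)/m\}$, choose one closest to $\hat\psi_{d\to1}$ in maximum norm. Its knot is $\hat t$, and its slopes are $\hat\beta_L$ and $\hat\beta_R$.

The consistency theorem of [1] concerns $d=1$ and $m\log^2n=o(n)$.

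## 3 Changepoint analysis with the iso-mirror

Except in Theorem 3.5, we assume that
$$
m\to\infty\quad\text{and}\quad m\le n^\beta\ \text{ for a fixed }\beta<2/3. \tag{1}
$$
All conclusions hold with high probability, and all error terms are uniform in $i$.

### 3.1 Coarse sampling

Suppose $m^2/n\to\alpha\in[0,\infty)$. For $\ell\in[0,\infty]$, set
$$
\Omega_\ell(t)=\Big|\Big\{\omega\in(0,\pi):\ \alpha\sigma(t)^2+\frac{v(t)}{4\sin^2(\omega/2)}>\ell\Big\}\Big|
=2\arcsin\min\bigg\{1,\sqrt{\frac{v(t)}{4(\ell-\alpha\sigma(t)^2)_+}}\bigg\}.
$$
The integral $\int_0^1\Omega_\ell$ decreases continuously from $\pi$ to $0$, and does so strictly once it is below $\pi$. Hence each $\theta\in[0,1]$ determines a unique function $\Omega=\Omega_\ell$ with $\int_0^1\Omega=\pi\theta$.

**Theorem 3.1.** *Suppose $m^2/n\to\alpha<\infty$ and $d/m\to\theta$. Then*
$$
S_d(i)=\int_0^{i/m}s_\theta(t)\,dt+o(1),\qquad
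s_\theta=\Big(\mu^2+\frac{v\,\Omega}{\pi}+\frac{2\alpha\sigma^2}{\pi}(\Omega-\sin\Omega)\Big)^{1/2}. \tag{2}
$$
*The same limit holds for $\hat\psi_{d\to1}$ in either of the following cases:*

- *(a) $\theta\le\theta_0$, where $\theta_0>0$ depends only on $\alpha$ and the model parameters;*
- *(b) $\alpha=0$ and $p,q>1/4$.*

**Remark.** The three terms of $s_\theta^2$ come from the drift, the fluctuations of the walk, and the estimation error. Near time $t$, CMDS acts as a filter that keeps the frequencies below $\Omega(t)$. We have $s_0=\mu$, while $s_\theta>\mu$ for $\theta>0$. Thus the iso-mirror converges to $x-c$ when $d=o(m)$, and this condition cannot be relaxed to any fixed fraction of $m$.

When $\alpha=0$, the limit is linear on each side of $t^*$, but the two slopes need not differ.

**Corollary 3.2 (An erased changepoint).** *Let $p=0.8$, $q=0.82$ and $m=o(\sqrt n)$. There is a $\theta\in(0,1)$ such that, if $d/m\to\theta$, the iso-mirror converges uniformly to a straight line.*

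### 3.2 Fine sampling and the critical dimension

Define
$$
\gamma_c=\frac1\pi\int_0^1\sqrt{\frac{v(t)}{x(t)^2-c^2}}\,dt .
$$
Since $x$ is piecewise linear, this has the closed form
$$
\pi\gamma_c=\sqrt{\frac{1-p}{p}}\operatorname{arcosh}\frac{x(t^*)}c+\sqrt{\frac{1-q}{q}}\Big(\operatorname{arcosh}\frac{x(1)}c-\operatorname{arcosh}\frac{x(t^*)}c\Big).
$$

**Theorem 3.3.** *Suppose $m^2/n\to\infty$, and put $J=(d-\gamma_c\sqrt n)_+$. For every sequence of dimensions $d$,*
$$
S_d(i)=x(i/m)-c+\sqrt{\frac2n}\sum_{1\le j\le\min(i,J)}\sigma_j+o\Big(1+\frac J{\sqrt n}\Big). \tag{3}
$$
*The same expansion holds for $\hat\psi_{d\to1}$ in either of the following cases:*

- *(a) $\limsup d/\sqrt n<\gamma_c$;*
- *(b) $\liminf d/\sqrt n>\gamma_c$, $\ \beta<9/17$, and $d/m\to\theta\notin\{t^*,1\}$.*

**Remark.** The constant $\gamma_c$ has the following interpretation. A slow oscillation of the random walk competes, for a place among the top $d$ coordinates, with the estimation error of a single network. That error is largest at $t=0$, where the graphs are sparsest. Only about $\gamma_c\sqrt n$ oscillations outrank it, because the integral defining $\gamma_c$ converges at $0$. The remaining coordinates are spent on the noisiest networks, in order. Bose–Einstein condensation arises from a convergent integral in the same way.

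### 3.3 Consequences for the localizing estimator

**Corollary 3.4 (A spurious changepoint).** *Suppose $m^2/n\to\infty$. In case (a) of Theorem 3.3, $\hat t\to t^*$ whenever $p\ne q$. In case (b), the following hold.*

1. *If $d=o(m)$, and either $p=q$ or $d/\sqrt n\to\infty$, then*
$$
m\hat t\sim d-\gamma_c\sqrt n,\qquad |\hat\beta_R-\hat\beta_L|\sim\sqrt{2(1-c^2)}\,\frac m{\sqrt n}\to\infty .
$$
2. *If $d/\sqrt n\to\gamma<\infty$ and $\sqrt{2(1-c^2)}\,(\gamma-\gamma_c)>b|p-q|\,t^*(1-t^*)$, then $\hat t\to0$.*
3. *If $\theta>0$, then*
$$
\frac{\sqrt n}{m}\,\hat\psi_{d\to1}(i)=\sqrt2\int_0^{\min(i/m,\,\theta)}\sigma(t)\,dt+o(1).
$$
*The slope of this limit jumps at $\theta$ and is continuous at $t^*$.*

**Remark.** The iso-mirror simulations of [1] use $c=0.1$, $b=0.9$, $p=0.4$, $q=0.3$ and $t^*=1/2$, for which $\gamma_c\approx0.859$. Under fine sampling with $\beta<9/17$, the localizer is therefore consistent for $d\sim0.85\sqrt n$ and converges to $0$ for $d\sim0.88\sqrt n$. For these parameters $0.9<\sigma<1$, so the limit in part 3 is close to a broken line with its knot at $d/m$.

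### 3.4 A neighborhood size that works in every dimension

The distortions above accumulate because shortest paths visit nearly every network. Larger neighborhoods remove them.

**Theorem 3.5.** *Assume only that $m\to\infty$ and $m\log n=o(n)$. In step 4 of Algorithm 1, use any $k\le m-1$ with $k/(1+m/\sqrt n)\to\infty$. Then the graph is connected for every $d$, and*
$$
\max_{1\le d\le m-1}\ \max_i\big|\hat\psi_{d\to1}(i)-(x(i/m)-c)\big|\to0 .
$$
*If $p\ne q$, then $\hat t\to t^*$ uniformly in $d$.*

## 4 Conclusion and Discussion

A piecewise linear iso-mirror is not by itself evidence of a first-order changepoint. Our results suggest two checks on an observed bend: a spurious one moves with $d$, and it disappears when $k$ is large enough.

Both small and large values of $m^2/n$ occur in [1]. The ratio lies between $0.09$ and $0.72$ in the experiments on embedding dimension, and is about $20$ for the organoid data. Our results are asymptotic and specific to Model 1, so they do not show that any published changepoint is spurious.

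The description of the arc length covers every $d$ under (1), but the transfer to ISOMAP is incomplete. We have not analyzed the neighborhood graph outside cases (a) and (b) of Theorems 3.1 and 3.3. The exponent $9/17$ comes from the error term in Lemma B.3, and we do not claim that it is optimal. It would also be useful to treat latent dimension greater than one, where the estimated distances need not be Euclidean.

## Appendix A. The Gram matrix of the estimated mirror

Put
$$
h=\frac n{n+m^2},\qquad \epsilon=\sqrt{\frac{m\log n}n}+\frac1{\sqrt m},\qquad G=hm^2\hat B .
$$
For large $n$ we have $hm^2\ge1$ and $1/(hm)\le\epsilon^2$. Under (1), $\epsilon=o(\sqrt h)$. If also $m^2/n\to\infty$, then $\epsilon/\sqrt h$ is bounded by a negative power of $n$.

Let $L$ be the weighted path Laplacian given by $w^\top Lw=\sum_{i=2}^m(w_i-w_{i-1})^2/v_i$. If $f\perp\mathbf 1$ has tail sums $F_i=\sum_{j\ge i}f_j$, then the pseudoinverse satisfies $f^\top L^+f=\sum_{i=2}^mv_iF_i^2$. Define
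$$
N_i=(1-h)\sigma_i^2,\qquad N=\operatorname{diag}(N_i),\qquad y=\sqrt h\,m\,P(x_1,\dots,x_m)^\top,
$$
$$
G_1=hL^++PNP,\qquad G_0=yy^\top+G_1 .
$$

**Lemma A.1.** *If $\epsilon\to0$, then with high probability $(1-C\epsilon)G_0\preceq G\preceq(1+C\epsilon)G_0$.*

*Proof.* We use Hoeffding's inequality and three standard facts.

- A symmetric $n\times n$ matrix with independent centered entries in $[-1,1]$ on and above the diagonal has norm $O(\sqrt n)$ with probability at least $1-4e^{-n}$ [17, Corollary 4.4.8].
- If $Z\in\mathbb R^{n\times m}$ has independent isotropic rows of bounded sub-Gaussian norm, then $\|Z^\top Z/n-I\|\le C(\sqrt m+\eta)/\sqrt n$ with probability at least $1-2e^{-\eta^2}$, provided this bound is at most $1$ [18, Theorem 5.39].
- If $\mathbf e$ has independent centered entries in $[-1,1]$, then $\mathbf e^\top M\mathbf e$ deviates from its mean by more than $\eta$ with probability at most $2\exp(-C^{-1}\min\{\eta^2/\|M\|_F^2,\ \eta/\|M\|\})$ [19].

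*Linearization.* Condition on the latent positions, and let $E_i$ be $\mathbf A_i$ minus its conditional mean. With high probability, $\|E_i\|\lesssim\sqrt n$ and $|\mathbf X_i^\top E_i\mathbf X_i|\lesssim n\sqrt{\log n}$ for all $i$.

Write $u=\mathbf X_i/\|\mathbf X_i\|$ and $\mathbf A_i=\|\mathbf X_i\|^2(uu^\top+M)$. Since $\|\mathbf X_i\|^2\ge c^2n$, we have $M=E_i/\|\mathbf X_i\|^2+O(1/n)$, where the last term accounts for the zero diagonal. Up to errors $O(\|M\|^2)=O(1/n)$, the leading eigenvalue of $uu^\top+M$ is $1+u^\top Mu$ and its eigenvector is $u+Mu-(u^\top Mu)u$. With this choice of sign,
$$
\|\hat{\mathbf X}_i-\mathbf X_i-\zeta_i\|\lesssim\sqrt{\frac{\log n}n},\qquad \zeta_i=\frac{E_i\mathbf X_i}{\|\mathbf X_i\|^2}. \tag{4}
$$
In particular $\hat{\mathbf X}_i^\top\hat{\mathbf X}_j>0$, so $\hat{\mathcal D}_{ij}=\|\hat{\mathbf X}_i-\hat{\mathbf X}_j\|/\sqrt n$.

*Near orthogonality.* Set $z_1=\mathbf 1/\sqrt n$ and $z_i=(m(\mathbf X_i-\mathbf X_{i-1})-\mu_i\mathbf 1)/\sqrt{nv_i}$ for $i\ge2$. By the second fact, their Gram matrix is $I+O(\epsilon)$.

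For a unit vector $w\in\mathbb R^m$, write $\sum_iw_i\zeta_i=K_w\mathbf e$, where $\mathbf e$ lists all the centered edge variables. For a unit vector $z\in\mathbb R^n$, the coefficient in $z^\top K_w\mathbf e$ of edge $\{r,r'\}$ of graph $i$ is
$$
w_i(z_r\mathbf X_{ir'}+z_{r'}\mathbf X_{ir})/\|\mathbf X_i\|^2 .
$$
These coefficients have sum of squares at most $2/(c^2n)$. Hence $\|K_w\|^2\lesssim1/n$ and, since the rank is at most $n$, $\|K_w^\top K_w\|_F^2\lesssim1/n$.

Each of $\|K_w\mathbf e\|^2$ and $z^\top K_w\mathbf e$ therefore deviates from its conditional mean by more than $\eta\le1$ with probability at most $2e^{-n\eta^2/C}$. Take $\eta=C\epsilon$ and a union bound over $1/4$-nets, each of size at most $9^m$, of the unit spheres of $\mathbb R^m$ and $\operatorname{span}(z_1,\dots,z_m)$. It follows that $[z_i^\top\zeta_j]$ has norm $O(\epsilon)$, and that $[\zeta_i^\top\zeta_j]$ is within $O(\epsilon)$ of its conditional mean. That mean is diagonal, with entries
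$$
\|\mathbf X_i\|^{-4}\sum_{r\ne r'}\mathbf X_{ir}\mathbf X_{ir'}^3(1-\mathbf X_{ir}\mathbf X_{ir'})=\sigma_i^2+O(\epsilon).
$$
Here we used that, with high probability, the first four empirical moments of $\mathbf X_i$ are within $O(\sqrt{\log n/n}+1/m)$ of the corresponding powers of $x_i$.

The remainders in (4) form a matrix of Frobenius norm $O(\epsilon)$, and $\sigma_i\gtrsim1$ because $x(1)<1$. Thus the $2m$ vectors $z_i$ and $z_i'=(\hat{\mathbf X}_i-\mathbf X_i)/\sigma_i$ have Gram matrix $I+O(\epsilon)$.

*Conclusion.* For $f\perp\mathbf 1$, the quantity $f^\top\hat Bf$ is the squared norm of
$$
\frac1{\sqrt n}\sum_if_i\hat{\mathbf X}_i=\Big(\sum_if_ix_i\Big)z_1+\sum_{i\ge2}\frac{\sqrt{v_i}}mF_iz_i+\sum_i\frac{\sigma_i}{\sqrt n}f_iz_i' .
$$
The squared coefficients on the right sum to $f^\top G_0f/(hm^2)$. Both $G$ and $G_0$ annihilate $\mathbf 1$, so the lemma follows. ∎

From now on we work on the event of Lemma A.1, and all arguments are deterministic. Let $\lambda_1\ge\dots\ge\lambda_{m-1}$ and $u_1,\dots,u_{m-1}$ be the eigenvalues and eigenvectors of $G$ on $\mathbf 1^\perp$, and put $\|f\|_G^2=f^\top Gf$. On $\mathbf 1^\perp$ we have $C^{-1}I\preceq G_1\preceq Chm^2I$, and $\|y\|^2\asymp hm^3$. Therefore
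$$
\lambda_1\gtrsim hm^3,\qquad\lambda_{m-1}\gtrsim1,\qquad|f^\top(G-G_0)g|\lesssim\epsilon\|f\|_G\|g\|_G. \tag{5}
$$

We rescale distances by setting $\rho_{ij}=\sqrt h\,m\,\|\hat\psi(i)-\hat\psi(j)\|$. For $f=e_j-e_i$ with $i<j$,
$$
\rho_{ij}^2=\sum_{l\le d}\lambda_l(f^\top u_l)^2\le\|f\|_G^2,\qquad
f^\top G_0f=h\Big(\sum_{l=i+1}^j\mu_l\Big)^2+h\sum_{l=i+1}^jv_l+N_i+N_j. \tag{6}
$$
In particular, $\rho_{ij}\le\|f\|_G\lesssim1+\sqrt h\,|j-i|$.

## Appendix B. Supporting lemmas for Section 3

**Lemma B.1 (Leading coordinate).** *If $\epsilon\to0$, the sign of $u_1$ can be chosen so that $\sqrt{\lambda_1}f^\top u_1=f^\top y+O(\epsilon\|f\|_G)$ for all $f\perp\mathbf 1$.*

*Proof.* Let $g=u_1/\sqrt{\lambda_1}$. Then $\|g\|_G=1$ and $g^\top G_1g\lesssim1/m\le\epsilon^2$. By (5) and the Cauchy–Schwarz inequality for $G_1$,
$$
\sqrt{\lambda_1}f^\top u_1=f^\top Gg=(f^\top y)(y^\top g)+O(\epsilon\|f\|_G).
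$$
Taking $f=g$ gives $y^\top g=1+O(\epsilon)$ for one choice of sign. Finally, $|f^\top y|\lesssim\|f\|_G$. ∎

Let $\xi_i^2=\sum_{l=2}^d\lambda_l\big((e_i-e_{i-1})^\top u_l\big)^2$ be the contribution of the other coordinates to one step. Under (1), Lemma B.1 gives
$$
\rho_{i-1,i}^2=\big(\sqrt h\,\mu_i+O(\epsilon)\big)^2+\xi_i^2,\qquad
\rho_{ij}\ge(1-o(1))\sqrt h\sum_{l=i+1}^j\mu_l\quad(i<j). \tag{7}
$$

**Lemma B.2 (Other coordinates).** *If $\lambda_d>N_i$, then*
$$
\xi_i\lesssim\frac{\epsilon+h^{3/4}\lambda_d^{-1/4}}{1-N_i/\lambda_d}.
$$

*Proof.* We may assume $d\ge2$. Let $f=e_i-e_{i-1}$, and take $g\in\operatorname{span}(u_2,\dots,u_d)$ with $\|g\|_G=1$. Then $\|g\|\le\lambda_d^{-1/2}\lesssim1$, and Lemma B.1 gives $|y^\top g|\lesssim\epsilon$. The tail sums $F$ of $g$ satisfy $h\|F\|^2\lesssim1$, so
$$
F_i^2=\sum_{j\ge i}(F_j^2-F_{j+1}^2)\le2\|F\|\|g\|\lesssim(h\lambda_d)^{-1/2}.
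$$
Moreover,
$$
f^\top G_0g=\sqrt h\,\mu_i\,y^\top g+hv_iF_i+N_if^\top g+(N_i-N_{i-1})g_{i-1},
$$
and $|N_i-N_{i-1}|\lesssim1/m$. With (5), this gives $|f^\top(G-N_iI)g|\lesssim\epsilon+h^{3/4}\lambda_d^{-1/4}$. The supremum of the left side over $g$ is
$$
\Big(\sum_{l=2}^d(1-N_i/\lambda_l)^2\lambda_l(f^\top u_l)^2\Big)^{1/2}\ge(1-N_i/\lambda_d)\,\xi_i .\qquad∎
$$

Put $R=\lceil\epsilon m\rceil$, and call $i$ *regular* if its distance from $\{1,\tau,m\}$ exceeds $3R$. For $\omega\in(0,\pi]$, define
$$
a_i(\omega)=N_i+\frac{hv_i}{4\sin^2(\omega/2)} .
$$

**Lemma B.3 (Local distances).** *Fix $K$. Suppose $\lambda_d\le K$ and $1\le r=|j-i|\le Kh^{-1/2}$, and put $f=e_j-e_i$. The following hold, with constants depending on $K$.*

*(a) If $\lambda_d<N_i$, then $\rho_{ij}^2=f^\top G_0f+O\big(\epsilon+\epsilon^2/(N_i-\lambda_d)^2\big)$.*

*(b) If $i$ is regular, then*
$$
\rho_{ij}^2=h\mu_i^2r^2+\frac2\pi\int_{\{a_i>\lambda_d\}}a_i(\omega)(1-\cos r\omega)\,d\omega+O\big((\epsilon/h)^{1/3}\big).
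$$

*Proof. Step 1: removing the drift.* Let $T=(I+G)^{-1}P$, and define $T_0$ and $T_1$ likewise from $G_0$ and $G_1$. Lemma A.1 gives $\|T-T_0\|\lesssim\epsilon$. Since $(I+G_1)L=P(hI+(I+N)L)$, we have
$$
T_1\big(hI+(I+N)L\big)=L. \tag{8}
$$
Transposing gives $T_1y=(hI+L(I+N))^{-1}Ly$. This inverse has norm $O(1/h)$, as conjugation by $(I+N)^{1/2}$ shows. The vector $Ly$ vanishes outside $\{1,\tau,m\}$ and has entries $O(\sqrt h)$. Hence $\|T_1y\|^2\lesssim1/h$. Also $y^\top T_1y\ge\|y\|^2/(1+\|G_1\|)\gtrsim m$. By the Sherman–Morrison formula,
$$
\|T_1-T_0\|=\frac{\|T_1y\|^2}{1+y^\top T_1y}\lesssim\frac1{hm}\le\epsilon^2 .
$$

*Step 2: freezing coefficients.* For (a), let $L'=L$. For (b), let $L'$ be $v_i^{-1}$ times the lattice Laplacian on $\ell^2(\mathbb Z)$. Set $T'=L'(hI+(1+N_i)L')^{-1}$.

Let $\chi$ be multiplication by the function that equals $1$ within distance $R$ of $i$, equals $0$ beyond distance $2R$, and is linear in between. In case (b), regard $\chi$ as a map from $\ell^2(\mathbb Z)$ to $\mathbb R^m$. In both cases $\|L\chi-\chi L'\|\lesssim1/R\le\epsilon h$, and $|N_l-N_i|\lesssim\epsilon$ on the support of $\chi$.

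For a unit vector $g$, put $w=(hI+(1+N_i)L')^{-1}g$. Then $\|w\|\le1/h$ and $\|L'w\|\le1$, so
$$
L\chi w=\chi T'g+O(\epsilon),\qquad\big(hI+(I+N)L\big)\chi w=\chi g+O(\epsilon).
$$
Apply $T_1$ to the second relation and use (8). Together with Step 1, this yields
$$
\|T\chi-\chi T'\|\lesssim\epsilon. \tag{9}
$$

*Step 3: comparing spectral measures.* Let $\Pi$ be the spectral projection of $T$ onto $[z+\delta,\infty)$ and $\Pi'$ that of $T'$ onto $[0,z]$, where $z\ge0$ and $\delta>0$. For $Y=\Pi\chi\Pi'$, (9) gives
$$
(z+\delta)\|Y\|\le\|TY\|\le\|YT'\|+C\epsilon\le z\|Y\|+C\epsilon .
$$
Thus $\|Y\|\lesssim\epsilon/\delta$. The same bound holds with the two intervals exchanged.

Let $\nu$ be the measure with mass $(f^\top u_l)^2$ at each $\lambda_l$. Let $\nu'$ be the spectral measure at $f$ of $G'=N_i+h/L'$, with value $\infty$ on the kernel of $L'$, so that $T'=(I+G')^{-1}$. Both measures have mass $2$.

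Since $r\le R$ for large $n$, we have $f=\chi f=\chi(I-\Pi')f+\chi\Pi'f$. Applying $\Pi$ gives, for $0\le\lambda\le K$ and $0<\eta\le1$,
$$
\begin{aligned}
\nu[0,\lambda]^{1/2}&\le\nu'[0,\lambda+\eta)^{1/2}+C\epsilon/\eta,\\
\nu[\lambda,\infty)^{1/2}&\le\nu'(\lambda-\eta,\infty]^{1/2}+C\epsilon/\eta.
\end{aligned}\tag{10}
$$

*Step 4: conclusion.* We have $f^\top Gf=f^\top G_0f+O(\epsilon)$. The discarded part $f^\top Gf-\rho_{ij}^2$ lies between $\int_{[0,\lambda_d)}\lambda\,d\nu$ and $\int_{[0,\lambda_d]}\lambda\,d\nu$. Since $\nu'[0,N_i)=0$, part (a) follows from (10) with $\lambda=\lambda_d$ and $\eta=N_i-\lambda_d$.

In case (b), the Fourier transform shows that $\nu'$ is the image under $a_i$ of the measure $\frac2\pi(1-\cos r\omega)\,d\omega$ on $(0,\pi)$. Now $a_i=N_i+\frac14hv_i(1+\cot^2(\omega/2))$, and $\omega$ is a $2$-Lipschitz function of $\cot(\omega/2)$. So any interval of length $\eta$ has $\nu'$-mass $O(\sqrt{\eta/h})$.

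Take $\eta=\epsilon^{2/3}h^{1/3}$ in (10). Uniformly for $\lambda\le K$, both $\nu[0,\lambda]$ and $\nu[0,\lambda)$ then equal $\nu'[0,\lambda]+O((\epsilon/h)^{1/3})$. After integration by parts, the discarded part equals
$$
\frac2\pi\int_{\{a_i\le\lambda_d\}}a_i(\omega)(1-\cos r\omega)\,d\omega+O\big((\epsilon/h)^{1/3}\big).
$$
By Fejér's identity, $\frac2\pi\int_0^\pi a_i(\omega)(1-\cos r\omega)\,d\omega=2N_i+hv_ir$. By (6), this equals $f^\top G_0f-h\mu_i^2r^2+O(\epsilon)$, which proves (b). ∎

**Lemma B.4 (Counting eigenvalues).** *Let $W(\lambda)=\frac1\pi\sum_{i=1}^m|\{\omega:a_i(\omega)>\lambda\}|$. Fix $K$, and let $0\le\lambda\le K$. Then, with $C$ depending on $K$,*
$$
\lambda\ge\lambda_d\ \Rightarrow\ d\ge W(\lambda+C\epsilon)-C\sqrt m,\qquad
\lambda\le\lambda_d\ \Rightarrow\ d\le W(\lambda-C\epsilon)+C\sqrt m .
$$

*Proof.* By Lemma A.1 and rank-one interlacing, it suffices to show that, for any real $\lambda$, the number of eigenvalues of $G_1$ on $\mathbf 1^\perp$ exceeding $\lambda$ lies between $W(\lambda+C\epsilon)-C\sqrt m$ and $W(\lambda-C\epsilon)+C\sqrt m$. This number is the positive index of the form
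$$
h\sum_{i=2}^mv_iF_i^2-\sum_{i=1}^m(\lambda-N_i)(F_i-F_{i+1})^2,\qquad F_1=F_{m+1}=0 .
$$
Require $F$ to vanish at $O(\sqrt m)$ further indices, including $\tau+1$, with gaps at most $\sqrt m$. This changes the positive index by $O(\sqrt m)$ and splits the form into blocks.

On each block, $v_i$ is constant and $N_i$ varies by $O(\epsilon)$. Replacing $N_i$ by its maximum or minimum $\bar N$ on the block bounds the form above or below. A block with $r$ differences and constant coefficients has eigenvalues
$$
hv-4(\lambda-\bar N)\sin^2\frac{\pi l}{2r},\qquad 1\le l<r .
$$
The number of positive ones is $\frac r\pi|\{\omega:\bar N+hv/(4\sin^2(\omega/2))>\lambda\}|+O(1)$. Summing over the blocks completes the proof. ∎

The last two lemmas pass from arc length to ISOMAP.

**Lemma B.5.** *Suppose $z\perp\mathbf 1$, $\|z\|^2\gtrsim m$, and $D_{ij}=|z_i-z_j|+O(\eta)$ uniformly, where $\eta\|z\|_\infty\to0$. Then one-dimensional CMDS of $D$ returns $\pm(1+o(1))z+o(1)$, uniformly in the entries.*

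*Proof.* We have $-\frac12PD^{(2)}P=zz^\top+M$, where the entries of $M$ are uniformly $o(1)$. Thus $\|M\|=o(m)$. The leading eigenpair $(\lambda,u)$ therefore satisfies $\lambda\sim\|z\|^2$ and $(z^\top u)^2\sim\|z\|^2$. Now $\sqrt\lambda\,u=\big(z(z^\top u)+Mu\big)/\sqrt\lambda$ and $\|Mu\|_\infty=o(\sqrt m)$. ∎

Call an index $i\notin\{1,\tau,m\}$ *ordered* if $\rho_{ij}>\max(\rho_{i,i-1},\rho_{i,i+1})$ whenever $|j-i|\ge2$. Such indices have $\mu_i=\mu_{i+1}$. With $\mu_{\min}=b\min(p,q)$, (7) shows that $i$ is ordered for large $n$ if, for a fixed $\eta>0$,
$$
\max(\rho_{i,i-1},\rho_{i,i+1})\le\sqrt h\,(\mu_i+\mu_{\min}-\eta). \tag{11}
$$

**Lemma B.6.** *If every $i\notin\{1,\tau,m\}$ is ordered, then $\hat\psi_{d\to1}(i)=(1+o(1))S_d(i)+o(1)$.*

*Proof.* The two-nearest-neighbor graph consists of all consecutive edges and at most six others. It is connected, so Algorithm 1 selects a connected spanning subgraph of it. By (6), every edge has $\rho$-length $O(1)$. By (7), every edge then spans $O(h^{-1/2})$ indices.

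The consecutive edges not spanned by an extra edge are bridges, and all remaining edges have total $\rho$-length $O(h^{-1/2})$. Of these bridges, a simple path from $i$ to $j$ uses exactly those between $i$ and $j$. In the original units, the shortest-path distances are therefore
$$
|S_d(i)-S_d(j)|+O\big(1/(hm)\big).
$$
Apply Lemma B.5 to $z=PS_d$ with $\eta=\epsilon^2$. The increments of $z$ are $\gtrsim1/m$, so $\|z\|^2\gtrsim m$. Also $\|z\|_\infty\lesssim h^{-1/2}$ and $\epsilon^2h^{-1/2}\to0$. ∎

## Appendix C. Proofs of Theorem 3.1 and Corollary 3.2

*Proof of Theorem 3.1.* Here $h\to1/(1+\alpha)$ and $N_i/h=(m^2/n)\sigma_i^2$. By Riemann sums, $W(h\ell+O(\epsilon))/m\to\frac1\pi\int_0^1\Omega_\ell$ for each finite $\ell$.

Suppose $0<\theta<1$. Lemma B.4 shows that $\lambda_d/h$ converges to the unique $\ell$ with $\int_0^1\Omega_\ell=\pi\theta$. Lemma B.3(b) with $r=1$ gives $\rho_{i-1,i}^2/h=s_\theta(i/m)^2+o(1)$ uniformly over regular $i$. The other $O(R)=o(m)$ steps have bounded $\rho$-length. Summing proves (2).

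For $d=1$ and $d=m-1$, (2) follows from (7) and from (5)–(6), respectively. The arc length is nondecreasing in $d$. The limit in (2) is continuous in $\theta$, because changing $\theta$ by $\delta$ changes $\Omega$ by $\pi\delta$ in $L^1$. The cases $\theta\in\{0,1\}$ follow by sandwiching.

For $\hat\psi_{d\to1}$, it suffices by Lemma B.6 to verify (11).

In case (a), Lemma B.2 provides a constant $K$ such that $\lambda_d>K$ implies $\xi_i\le\sqrt h\,\mu_{\min}/2$ for all $i$ and large $n$. By (7), this gives (11). Lemma B.4 ensures $\lambda_d>K$ when $\theta$ is small enough.

In case (b), $h\to1$ and $N\to0$, so (6) gives $\rho_{i-1,i}\le b\sqrt{p(i/m)}+o(1)$. Then (11) follows from $\sqrt z\le z+\frac14<z+\min(p,q)$. ∎

*Proof of Corollary 3.2.* Case (b) of Theorem 3.1 applies, and the two slopes are continuous functions of $\ell$. As $\ell\to\infty$, the left slope tends to $0.8b$ and the right slope to $0.82b$. At $\ell=b^2p(1-p)/4$, the squared left slope is $0.8b^2$ and the squared right slope is
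$$
b^2\Big(0.6724+0.1476\cdot\frac2\pi\arcsin\sqrt{0.9225}\Big)<0.794\,b^2 .
$$
The slopes therefore agree at an intermediate $\ell$, which corresponds to some $\theta\in(0,1)$. ∎

## Appendix D. Proof of Theorem 3.3

Here $h\to0$, $\sqrt h\,m\sim\sqrt n$, $\epsilon m=o(\sqrt n)$, and $N_{i-1}-N_i\asymp1/m$. Put $Q(\lambda)=\#\{i:N_i\ge\lambda\}$ and $\hat J=Q(\lambda_d)$.

*Step 1: locating $\hat J$.* The terms of $W(\lambda)$ with $i\le Q(\lambda)$ equal $1$. The others equal
$$
\frac2\pi\arcsin\min\bigg\{1,\sqrt{\frac{hv_i}{4(\lambda-N_i)}}\bigg\}.
$$
For $i=Q(\lambda)+1+l$ with $l\ge1$, we have $\lambda-N_i\gtrsim l/m$, so the term is $O(\sqrt{hm/l})$. Thus $W-Q=O(\sqrt n)$ uniformly in $\lambda$, and the first $\eta m$ of these terms contribute $O(1+\sqrt{\eta n})$.

Suppose $\lambda\to\ell\in[\sigma(0)^2,\infty)$. Then $Q(\lambda)=o(m)$. Treat the terms after the first $\eta m$ as a Riemann sum, and then let $\eta\to0$. This gives
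$$
\frac{W(\lambda)-Q(\lambda)}{\sqrt n}\to\Gamma(\ell):=\frac1\pi\int_0^1\sqrt{\frac{v(t)}{\ell-\sigma(t)^2}}\,dt .
$$
The function $\Gamma$ is strictly decreasing, and $\Gamma(\sigma(0)^2)=\gamma_c$.

Pass to a subsequence along which $\lambda_d\to\ell\in[0,\infty]$. We have $Q(\lambda_d\pm C\epsilon)=\hat J+o(\sqrt n)$ and $\sqrt m=o(\sqrt n)$, so Lemma B.4 leaves three cases.

- If $\ell>\sigma(0)^2$, apply the lemma at a fixed level strictly between them. This gives $\limsup d/\sqrt n<\gamma_c$, so eventually $J=\hat J=0$.
- If $\ell=\sigma(0)^2$, then $d=\hat J+(\gamma_c+o(1))\sqrt n$.
- If $\ell<\sigma(0)^2$, then $\hat J\asymp m$ and $d=\hat J+O(\sqrt n)$.

In each case, and hence along the whole sequence,
$$
\hat J=J+o(\sqrt n+J). \tag{12}
$$

*Step 2: summing the steps.* Let $\kappa=h^{1/4}+\epsilon/\sqrt h$, so that $\kappa\log(1/h)\to0$. For $i=\hat J+1+l$ with $l\ge1$, we have $1-N_i/\lambda_d\gtrsim l/m$. Lemma B.2 and (6) give
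$$
\xi_i\lesssim\min\{1,\ \kappa\sqrt n/l\}. \tag{13}
$$
These bounds sum to $O(\kappa\sqrt n\log(1/h))=o(\sqrt n)$. By (7),
$$
\sum_{i>\max(\hat J,1)}\big|\rho_{i-1,i}-\sqrt h\,\mu_i\big|=o(\sqrt n).
$$

For $2\le i<\hat J$, we have $N_i-\lambda_d\gtrsim(\hat J-i)/m$. Lemma B.3(a) and (6) give
$$
\rho_{i-1,i}^2=2\sigma_i^2+o(1)+O\Big(\min\Big\{1,\frac{\epsilon^2m^2}{(\hat J-i)^2}\Big\}\Big).
$$
Since $\sigma_i\gtrsim1$ and $h\to0$, it follows that
$$
\sum_{2\le i\le\hat J}\big|\rho_{i-1,i}-\sqrt2\,\sigma_i-\sqrt h\,\mu_i\big|=o(\hat J)+O(\epsilon m).
$$
Dividing both sums by $\sqrt h\,m\sim\sqrt n$ and using (12) proves (3).

*Step 3: the neighborhood graph.* By Lemma B.6, it remains to show that every $i\notin\{1,\tau,m\}$ is ordered.

In case (a), only the first alternative of Step 1 is possible. Hence $1-N_i/\lambda_d\gtrsim1$ for all $i$. Lemma B.2 gives $\xi_i=o(\sqrt h)$, and (11) holds.

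In case (b), (12) gives $\hat J\gtrsim\sqrt n$ and $\hat J/m\to\theta$. In particular, $\lambda_d\le1$. Since $\beta<9/17$,
$$
\epsilon/h^4\lesssim m^{17/2}n^{-9/2}\sqrt{\log n}\to0 .
$$
Consecutive points are at $\rho$-distance $O(1)$. By (7), we therefore need only consider competitors $j$ with $2\le r=|j-i|\le Kh^{-1/2}$, for a large constant $K$.

Suppose first that $i$ is regular. The error in Lemma B.3(b) is $o(h)$. With $\omega_i=|\{a_i>\lambda_d\}|$, we get
$$
\rho_{ij}^2-\rho_{i,i\pm1}^2=h\mu_i^2(r^2-1)+\frac2\pi\int_0^{\omega_i}a_i(\omega)(\cos\omega-\cos r\omega)\,d\omega+o(h).
$$
The primitive $\sin\omega-\sin(r\omega)/r$ is nonnegative on $[0,\pi]$ and vanishes to third order at $0$. Since $a_i$ is positive and decreasing, integration by parts shows that the integral is nonnegative. Thus $i$ is ordered.

Now suppose that $i$ is not regular. Since $R=o(\sqrt n)$ and $\theta\notin\{t^*,1\}$, either $i-\hat J\gtrsim m$ or $\hat J-i\gtrsim\sqrt n$.

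In the first case, (13) gives $\xi_i,\xi_{i+1}=o(\sqrt h)$, so (11) holds.

In the second case, $N_i-\lambda_d\gtrsim\sqrt h$, so the error in Lemma B.3(a) is $O(\epsilon+\epsilon^2/h)=o(h)$. Also $N_j-N_i=O(\epsilon)=o(h)$. By (6),
$$
\rho_{ij}^2-\rho_{i,i\pm1}^2\ge h\big((\mu_i+\mu_{\min})^2-\mu_i^2\big)-o(h)>0 .
$$
All these estimates are uniform in $i$ and $j$, so the proof is complete. ∎

## Appendix E. Proofs of Corollary 3.4 and Theorem 3.5

*Proof of Corollary 3.4.* If the data have second difference $\delta$ at three equally spaced indices, then any fit that is affine across them has error at least $|\delta|/4$.

In case (a), the data are within $o(1)$ of $x-c$, so the optimal error is $o(1)$. If $\hat t$ stayed away from $t^*$ along a subsequence, the fit would be affine on a fixed neighborhood of $t^*$. For $p\ne q$, its error would then be bounded below, a contradiction.

In case (b), suppose $d=o(m)$ and set $H=\sqrt{2(1-c^2)/n}\,J\gtrsim1$. Then (3) reads
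$$
\hat\psi_{d\to1}(i)=x(i/m)-c+H\min(i/J,1)+o(H). \tag{14}
$$

For part 1, $x$ is either affine or $o(H)$, so the optimal error is $o(H)$. Second differences at $\lfloor J\rfloor$ and $\lfloor J\rfloor\pm\lfloor\eta J\rfloor$ force $|m\hat t-J|\le\eta J+1$ eventually, for each fixed $\eta\in(0,1)$. Comparing the fit with (14) on $[1,J/2]$ and on $[2J,m]$ gives $\hat\beta_L-\hat\beta_R\sim Hm/J$.

For part 2, some affine function is within $e_0=b|p-q|t^*(1-t^*)/2$ of $x$ everywhere. By (14), the optimal error is at most $e_0+o(1)$. Suppose $\hat t\ge\eta>0$ along a subsequence. The fit is then affine and bounded on $[1/m,\eta]$, so it changes by $o(1)$ over the first $\lceil J\rceil$ indices. The data rise there by $H+o(1)$. The error is thus at least $H/2-o(1)$, which contradicts $\lim H>2e_0$.

Part 3 is (3) multiplied by $\sqrt n/m$, since $J/m\to\theta$. ∎

*Proof of Theorem 3.5.* Lemmas A.1 and B.1 require only $\epsilon\to0$. Put $\delta=1/(\sqrt h\,m)$, so that $m\delta\asymp1+m/\sqrt n=o(k)$. By Lemma B.1 and (6), for every $d$,
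$$
(1-C\epsilon)|x_i-x_j|-C\delta\le\|\hat\psi(i)-\hat\psi(j)\|\le(1+C\epsilon)|x_i-x_j|+C\delta .
$$
Any point at least as close to $\hat\psi(i)$ as $\hat\psi(j)$ therefore has index within $C(|j-i|+m\delta)$ of $i$. So for a large constant $C'$, the graph contains every edge with $|j-i|\le k/C'$.

Any two indices can now be joined by a monotone path with $O(m/k)$ edges. Its length is at most $|x_i-x_j|+O(\epsilon+m\delta/k)$. By the triangle inequality, no path is shorter than $|x_i-x_j|-o(1)$. Lemma B.5, applied to $z=P(x_1,\dots,x_m)^\top$, proves the first claim uniformly in $d$. Consistency of $\hat t$ follows as in case (a) of the preceding proof. ∎
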